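\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{Linear Frequency Marching\\ for Projected Multi-Reference Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected multi-reference alignment is a one-dimensional model for cryogenic
electron microscopy, in which a signal of odd length is shifted at random, folded
onto itself, and corrupted by noise. Balanov, Katz, Bendory, and Edidin proved
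that, under explicit generic conditions, three moments of the observations
identify the signal up to shift and reflection. Their proof inverts a cosine
matrix and then resolves one sign ambiguity per frequency. We give a shorter
proof that needs neither step. A single identity passes from the observations to
the real part of the bispectrum. Once four Fourier coefficients are fixed, each
further coefficient is the solution of two real linear equations. The argument
yields the full theorem and shows that one of its hypotheses can be dropped.
\end{abstract}

\section{Introduction}

In multi-reference alignment (MRA), a signal is to be estimated from many noisy
copies, each moved by an unknown element of a group. When the noise is strong,
the number of copies required is governed by the number of moments needed to
identify the orbit of the signal~\cite{bandeira,perry}. In cryogenic electron
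microscopy (cryo-EM), the main motivation for this theory, each copy is also
projected, and one must ask how much of the information in the moments survives.

\paragraph{The projected model.}
Bandeira et al.~\cite{bandeira} proposed an elementary setting for this question.
A signal $\theta\in\R^p$ of odd length is shifted cyclically, and its entries at
positions $j$ and $-j$ are then added together. A signal and its mirror image
produce identically distributed data, so the object to be recovered is the orbit
of $\theta$ under the dihedral group $D_{2p}$.

\paragraph{Moment-based recovery.}
Without projection, the third moment gives the bispectrum
$z_az_b\overline{z_{a+b}}$ of the Fourier coefficients $z_k$ of $\theta$. The
coefficients can then be computed in order of increasing frequency, a method
called frequency marching~\cite{bispectrum}. If random reflections are included,
only the real part of the bispectrum remains. Edidin and Katz~\cite{edidinkatz}
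showed that generic dihedral orbits are still identified, by an argument that
leaves an exponential search over the signs of the phases.

For the projected model, identifiability from three moments is the main theorem
of Balanov, Katz, Bendory, and Edidin~\cite{bkbe}, and theirs is the only proof
known to us. It first transports the centered moment tensors through the inverse
of a cosine matrix, whose invertibility follows from a Gram matrix computation.
It then expresses all phases through an anchor phase and $(p-1)/2$ unknown signs,
derives consistency equations for the signs, and eliminates the wrong sign
branches by induction. Independently, Weicht and Wein~\cite{weichtwein} treated a
variant of the model in which the length is a power of two. Their recursive
algorithm is conditional on a rank conjecture and does not cover odd lengths.

\paragraph{Main results.}
We give a simpler proof of the theorem of~\cite{bkbe}. The precise statement,
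with fewer hypotheses than the original, is Theorem~\ref{thm:main}.

\begin{thm}[Informal theorem]
A generic real signal of odd length $p\ge7$ is identified, up to shift and
reflection, by its first three projected moments.
\end{thm}

The proof rests on two observations. First, the projection allows us to pair a
signal with any even function that vanishes at the origin. The function
$\cos(2\pi kj/p)-1$ is of this kind, so the real parts of the Fourier
coefficients can be read off directly and there is no matrix to invert. Second,
the known quantity $\Re(z_az_{k-a}\overline{z_k})$ is the Euclidean inner product
of $z_az_{k-a}$ and $z_k$ in the plane. Given the lower frequencies, it places
$z_k$ on a known line. The signs in earlier proofs arise from intersecting one
such line with the circle of radius $|z_k|$, which leaves two points. We
intersect two of the lines, which leaves one.

\paragraph{Connection with earlier arguments.}
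We take from~\cite{bkbe} the separation conditions, the choice of third-moment
entries, and the treatment of the first four frequencies. The use of periodicity
to turn a rotation into a cyclic shift appears in both~\cite{bkbe}
and~\cite{edidinkatz}. Marching by solving linear systems is an established
technique for $\mathrm{SO}(3)$~\cite{bandeira,liumoitra,spherical} and has
recently been applied to cryo-EM~\cite{cryoem}. Determining phases from cosines
of phase triplets is a classical problem in crystallography~\cite{hauptman}. Our
contribution is to see that the linear technique applies to the present problem,
where it replaces the analysis of sign branches.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the
theorem and its proof, which uses no outside results.
Section~\ref{sec:discussion} describes two extensions and an open question.

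\section{Preliminaries}\label{sec:prelim}

\subsection{The model}

Let $p=2q+1$, and index vectors in $\R^p$ by $\Z/p$. The shifts $R_\ell$, the
reflection $J$, and the projection $\Pi:\R^p\to\R^q$ are given by
\[
 (R_\ell v)[m]=v[m-\ell],\qquad (Jv)[m]=v[-m],\qquad
 (\Pi v)[j]=v[j]+v[-j]\quad(1\le j\le q).
\]
The shifts and the reflection generate $D_{2p}$.

\begin{problem}[Projected MRA]
Recover the orbit $D_{2p}\cdot\theta$ of a signal $\theta\in\R^p$ from
independent noisy copies of $X_\ell:=\Pi(R_\ell\theta)$, where $\ell$ is
unobserved and uniform on $\Z/p$.
\end{problem}

\subsection{Population moments and Fourier coefficients}

\begin{definition}[Projected moments]
With $\E$ denoting the average over $\ell\in\Z/p$, the projected moment of order
$d$ is $T^{(d)}(\theta):=\E\,X_\ell^{\otimes d}$.
\end{definition}

Thus $T^{(1)},T^{(2)},T^{(3)}$ give the average of every polynomial of degree at
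most three in the entries of $X_\ell$. Put $\omega=e^{2\pi i/p}$ and
\[
 \hat v[k]:=\sum_{m\in\Z/p}v[m]\,\omega^{-km},\qquad z_k:=\hat\theta[k]
 \qquad(k\in\Z).
\]
The shift $R_\ell$ multiplies $z_k$ by $\omega^{-k\ell}$, and $J$ conjugates it.
Since $\theta$ is real, $z_{p-k}=\overline{z_k}$; in particular,
$z_{q+1}=\overline{z_q}$. We regard $\C$ as a Euclidean plane with inner product
$\langle u,v\rangle:=\Re(u\overline v)$.

\section{Main results}\label{sec:main}

\begin{thm}[Three moments identify the orbit]\label{thm:main}
Let $p=2q+1\ge7$. Suppose that $\theta\in\R^p$ has $z_1,\dots,z_q\ne0$ and
satisfies Assumption~\ref{ass:sep}. Then every $\theta'\in\R^p$ with
$T^{(d)}(\theta')=T^{(d)}(\theta)$ for $d=1,2,3$ lies in $D_{2p}\cdot\theta$.
\end{thm}

To state the assumption, let $\phi_k:=\arg z_k$ for $1\le k\le q+1$, and put
\[
 \psi_j:=\phi_1+\phi_j-\phi_{j+1},\qquad 1\le j\le q.
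\]
All angles are taken modulo $2\pi$.

\begin{assum}[Separation]\label{ass:sep}
For every $\tau\in\{\pm1\}^3$ other than $\pm(1,1,1)$,
\begin{equation}\label{eq:base}
 \cos(-\tau_1\psi_1+\tau_2\psi_2+\tau_3\psi_3)\ne\cos(-\psi_1+\psi_2+\psi_3).
\end{equation}
Moreover,
\begin{equation}\label{eq:tail}
 \psi_m-\psi_1\notin\pi\Z,\qquad 3\le m\le q-1.
\end{equation}
\end{assum}

\begin{remark}[Comparison of hypotheses]
In~\cite{bkbe}, the angle $\psi_j$ is written as $\sigma_j\beta_j$, with
$\sigma_j=\pm1$ and $\beta_j\in[0,\pi]$. This includes $\psi_q=\phi_1+2\phi_q$.
In that notation, \eqref{eq:base} (with $\tau_j$ replaced by $\tau_j\sigma_j$)
and~\eqref{eq:tail} are the second and third conditions
of~\cite[Assumption~3.6]{bkbe}. We do not assume the first, which requires
$\beta_j\notin\pi\Z$ for every $j$. Hence Theorem~\ref{thm:main}
contains~\cite[Theorem~3.1]{bkbe}.
\end{remark}

We compute the relevant invariants in Section~\ref{sec:invariants} and recover
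the orbit from them in Section~\ref{sec:proof}.

\subsection{From moments to the real part of the bispectrum}
\label{sec:invariants}

\begin{proposition}[Observable invariants]\label{prop:inv}
The moments $T^{(1)}(\theta),T^{(2)}(\theta),T^{(3)}(\theta)$ determine
\begin{equation}\label{eq:inv}
 z_0,\qquad |z_a|,\qquad \Re\bigl(z_az_b\overline{z_{a+b}}\bigr)
 \qquad\text{for all } 1\le a,b\le q.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
The first moment gives $z_0$, because $\E X_\ell[1]=2z_0/p$. The function
$j\mapsto\cos(2\pi kj/p)-1$ is even and vanishes at $j=0$, so every $v\in\R^p$
satisfies
\begin{equation}\label{eq:identity}
 \Re\,\hat v[k]-\hat v[0]
 =\sum_{j=1}^q\Bigl(\cos\frac{2\pi kj}{p}-1\Bigr)(\Pi v)[j].
\end{equation}
Taking $v=R_\ell\theta$, we see that
\[
 C_\ell[k]:=z_k\,\omega^{-k\ell}+\overline{z_k}\,\omega^{k\ell}
\]
is an affine function of $X_\ell$ whose coefficients depend on $\theta$ only
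through $z_0$. The moments therefore determine the average of any product of at
most three of the $C_\ell[k]$.

Expand $C_\ell[a]^2$ and $C_\ell[a]C_\ell[b]C_\ell[a+b]$ in powers of
$\omega^\ell$. Apart from $0$, the exponents that occur are $\pm2a$, $\pm2b$, and
$\pm2(a+b)$. None is divisible by $p$, since $p$ is odd and $0<a,b,a+b<p$. Only
the constant terms survive averaging, and so
\[
 \E\,C_\ell[a]^2=2|z_a|^2,\qquad
 \E\,C_\ell[a]C_\ell[b]C_\ell[a+b]=2\Re\bigl(z_az_b\overline{z_{a+b}}\bigr).
 \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $w_k$ be the Fourier coefficients of $\theta'$. By
Proposition~\ref{prop:inv}, the sequences $z$ and $w$ have the same
invariants~\eqref{eq:inv}. Replacing $\theta'$ by $J\theta'$ conjugates $w$ and
changes neither these invariants nor the orbit of $\theta'$. We show that, after
this replacement if necessary, there is a $\lambda\in\C$ with $|\lambda|=1$ and
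\begin{equation}\label{eq:goal}
 w_k=\lambda^kz_k,\qquad 1\le k\le q+1.
\end{equation}

\paragraph{Step 1: the first four frequencies.}
For $1\le k\le4$ we have $|w_k|=|z_k|\ne0$ (when $q=3$, recall that
$z_4=\overline{z_3}$ and $w_4=\overline{w_3}$). Let $\psi_1',\psi_2',\psi_3'$ be
the angles defined from $w$. The invariants with $(a,b)=(1,j)$ give
$\cos\psi_j'=\cos\psi_j$, so $\psi'_j=\tau_j\psi_j$ with $\tau_j=\pm1$ for
$j=1,2,3$. Since $2\phi_2-\phi_4=-\psi_1+\psi_2+\psi_3$, and likewise for $w$,
the invariant with $(a,b)=(2,2)$ says that the two sides of~\eqref{eq:base} are
equal. Hence $\tau=\pm(1,1,1)$, and after a reflection we may assume that
$\psi'_j=\psi_j$ for $j=1,2,3$. For the unit complex numbers $\rho_k:=w_k/z_k$,
this reads $\rho_{j+1}=\rho_1\rho_j$. Thus~\eqref{eq:goal} holds for $k\le4$ with
$\lambda:=\rho_1$.

\paragraph{Step 2: linear marching.}
Let $5\le k\le q+1$, and suppose that~\eqref{eq:goal} holds below $k$. For
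$a=1,2$ we have $w_aw_{k-a}=\lambda^kz_az_{k-a}$, so the invariant with $b=k-a$
gives
\begin{equation}\label{eq:linear}
 \langle z_az_{k-a},\,\lambda^{-k}w_k\rangle=\langle z_az_{k-a},\,z_k\rangle .
\end{equation}
The vectors $z_1z_{k-1}$ and $z_2z_{k-2}$ are nonzero, and the angle between them
is
\[
 \phi_1+\phi_{k-1}-\phi_2-\phi_{k-2}=\psi_1-\psi_{k-2},
\]
which is not in $\pi\Z$ by~\eqref{eq:tail}. They therefore span the plane,
and~\eqref{eq:linear} forces $\lambda^{-k}w_k=z_k$. This proves~\eqref{eq:goal}.

\paragraph{Step 3: periodicity.}
By~\eqref{eq:goal},
\[
 \lambda^{q+1}z_{q+1}=w_{q+1}=\overline{w_q}=\lambda^{-q}z_{q+1}.
\]
As $z_{q+1}\ne0$, it follows that $\lambda^p=1$, so $\lambda=\omega^{-\ell}$ for
some $\ell$. The real signals $\theta'$ and $R_\ell\theta$ then have the same
Fourier coefficients at $k=0,1,\dots,q$, and hence are equal. \qed

\section{Discussion and outlook}\label{sec:discussion}

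\subsection{Vanishing coefficients and the continuous model}

Equation~\eqref{eq:linear} holds for every $1\le a<k$, and Step~2 uses neither
the magnitude nor the phase of the coefficient being determined. The same proof
therefore gives the conclusion of Theorem~\ref{thm:main} whenever
$z_1z_2z_3z_4z_q\ne0$, condition~\eqref{eq:base} holds, and
\[
 \operatorname{span}_\R\{z_az_{k-a}:1\le a<k\}=\C,\qquad 5\le k\le q+1.
\]
In this form, coefficients $z_k$ with $4<k<q$ are allowed to vanish.

Periodicity is essential only in Step~3. Consider a real function
$f(t)=\sum_{|k|\le K}z_ke^{ikt}$ with $K\ge4$, observed through
$f(t-\alpha)+f(-t-\alpha)$ for a uniformly random angle $\alpha$. The observation
displays $\Re(z_ke^{-ik\alpha})$ directly, and averaging over $\alpha$ gives
$z_0$, the magnitudes, and $\Re(z_az_b\overline{z_{a+b}})$ for $a,b\ge1$ with
$a+b\le K$. Suppose that $z_1,\dots,z_K\ne0$, that~\eqref{eq:base} holds, and
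that~\eqref{eq:tail} holds for $3\le m\le K-2$. Then Steps~1 and~2, run up to
$k=K$, identify $f$ up to rotation and reflection. This is the continuous
analogue outlined in~\cite[Section~5.1]{bkbe}; see
also~\cite[Theorem~3.2]{edidinkatz}.

\subsection{Future work}

The proof is constructive. After the first four coefficients have been chosen
from eight candidates with $\phi_1=0$, each further one costs a single
$2\times2$ linear solve, and Step~3 amounts to extracting a $p$-th root. With
estimated moments, one could instead solve all $\lfloor k/2\rfloor$ available
equations at frequency $k$ by least squares. It would be useful to know how the
error of that procedure grows with $p$. We have not studied this question.

\end{document}
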